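\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\convd}[1]{\;\overset{#1}{\rightsquigarrow}\;}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}

\title{A quadratic equation for the noncommutative Lebesgue decomposition
and a short proof of quantum local asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

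\begin{abstract}
We give a short, self-contained proof of the theorem of Fujiwara and Yamagata
[arXiv:1703.07535] on quantum local asymptotic normality for i.i.d.\ models of
varying rank, including the noncommutative Lebesgue decomposition on which it
rests. The block matrix analysis is replaced by the single equation
$(R\rho)^2=\sigma\rho$, and all the limit statements for i.i.d.\ models are
read off from one Taylor expansion.
\end{abstract}

\section{Introduction}

In \cite{FY17}, Fujiwara and Yamagata carried the quantum local asymptotic
normality (q-LAN) of \cite{YFG} over to models in which the rank of the density
operator may vary. They showed that, relative to a state $\rho$ on a finite
dimensional Hilbert space, any state $\sigma$ splits uniquely into an
absolutely continuous part and a singular part,
\begin{equation}\label{eq:intro}
 \sigma=R\rho R+\sigma^\perp
 \qquad (R\ge 0,\quad \sigma^\perp\ge 0,\quad \sigma^\perp\rho=0).
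\end{equation}
When $R>0$, the operator $\cL(\sigma|\rho)=2\log R$ serves as a log-likelihood
ratio. Their main theorem \cite[Theorem 10]{FY17} parallels the classical fact
that differentiability in quadratic mean implies local asymptotic normality
\cite[Chapter 7]{Vaart}. It says that if $\cL(\rho_{\theta_0+h}|\rho_{\theta_0})$
is differentiable at $h=0$ and the singular part has trace $o(\|h\|^2)$, then
\[
 \cL\left(\rho_{\theta_0+h/\sqrt n}^{\otimes n}\,\middle|\,
 \rho_{\theta_0}^{\otimes n}\right)
 =h^i\Delta_i^{(n)}-\frac12 J_{ij}h^ih^j I+E_h^{(n)},
\]
where $\Delta^{(n)}$ is asymptotically quantum Gaussian with covariance $J$ and
$E_h^{(n)}$ is infinitesimal. (Repeated upper and lower indices are summed.)

The proof in \cite{FY17} has an algebraic layer and an analytic one. The first
constructs \eqref{eq:intro} from Schur complements and operator geometric means,
and proves uniqueness, once for $2\times2$ and once for $3\times3$ block
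matrices. Tensor powers are then treated by an operator inequality and a trace
identity. This construction is retained in \cite{FY20}, where the i.i.d.\
theorem reappears in terms of $R$ as Theorem 7.6. The second layer imports the
quantum central limit theorem \cite{JPP} and a criterion for infinitesimal
remainders \cite[Lemma 2.6]{YFG}, and reaches local alternatives through a
quantum version of Le Cam's third lemma.

Our aim is to simplify both layers. For the first, multiply \eqref{eq:intro} by
$\rho$ on the right. The singular part disappears, leaving
\begin{equation}\label{eq:quad}
 (R\rho)^2=\sigma\rho .
\end{equation}
The point is that nothing is lost in this step: for every solution $R\ge0$, the
operator $\sigma-R\rho R$ is \emph{automatically} positive and does not depend
on the solution. Existence then amounts to substituting a formula into
\eqref{eq:quad}, with no case distinction, and passage to $n$ copies amounts to
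taking the tensor power of \eqref{eq:quad}. For the second layer, we let both
the state and the observables depend on $n$ in the elementary proof of the
central limit theorem. One expansion then gives the Gaussian limit, the drift,
the negligibility of the remainder, and the law under local alternatives.
No result of the papers cited is used in the proofs.

Several ingredients have earlier sources. The minimum in Lemma \ref{lem:short}
is the variational formula for the shorted operator of Kre\u{\i}n \cite{Krein}
and Anderson and Trapp \cite{AT}; see \cite{Salcedo} for a recent finite
dimensional account. For invertible $\rho$ and $\sigma$, equation
\eqref{eq:quad} is the familiar formula $(\sigma\rho)^{1/2}\rho^{-1}$ for the
geometric mean of $\sigma$ and $\rho^{-1}$ \cite[Chapter 4]{Bhatia}. Positive
solutions of $R\rho R=\sigma$ with singular $\rho$ are also studied in optimal
transport \cite{YZ}. Expanding an ordered product of one-copy exponentials is a
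standard route to quantum central limit theorems \cite{Petz}, and has recently
been used for finite-sample bounds under local alternatives \cite{Ning}. The
determination of the drift from the normalization, and the argument for the
general third lemma, follow \cite{YFG, FY17}. What we add is the use of
\eqref{eq:quad} as a complete description of the likelihood ratio for arbitrary
ranks, and the short proof that results.

Section \ref{sec:ac} contains two lemmas on absolute continuity, from which
Section \ref{sec:Leb} obtains the decomposition. The main theorem (Theorem
\ref{thm:iid}) is proved in Section \ref{sec:qLAN}, along with both forms of the
third lemma. Section \ref{sec:ex} treats qubit models, and Section
\ref{sec:concl} closes with a few comments. The asymptotic terminology is
defined in the Appendix.

\section{Absolute continuity and singularity}\label{sec:ac}

All Hilbert spaces are finite dimensional. For a positive (semidefinite)
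operator $\rho$, its support $\supp\rho=(\ker\rho)^\perp$ is also its range.
Let $\rho$ and $\sigma$ be positive operators on $\cH$. Following \cite{FY17},
we write $\rho\ll\sigma$ (\emph{absolute continuity}) when the compression of
$\sigma$ to $\supp\rho$ is strictly positive, and $\rho\perp\sigma$
(\emph{singularity}) when this compression vanishes. Both conditions are vacuous
for $\rho=0$. Since $\ip{x}{\sigma x}=0$ is equivalent to $\sigma x=0$, the
definitions read
\begin{align}
 \rho\perp\sigma &\iff \sigma\rho=0 \iff \rho\sigma=0, \notag\\
 \rho\ll\sigma &\iff \supp\rho\cap\ker\sigma=\{0\}
 \iff \ker\rho+\supp\sigma=\cH. \label{eq:ac}
\end{align}
The last form is obtained by taking orthogonal complements.

\begin{lemma}\label{lem:RrR}
If $\rho\ge0$ and $R\ge0$, then $R\rho R\ll\rho$.
\end{lemma}

\begin{proof}
A vector in the range of $R\rho R$ has the form $x=R\rho y$. If $\rho x=0$, then
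$\|\sqrt R\,\rho y\|^2=\ip{y}{\rho x}=0$, and so $x=0$.
\end{proof}

The following lemma yields positivity and uniqueness at the same time.

\begin{lemma}\label{lem:short}
Let $\rho,\sigma,\alpha$ be positive operators with $\alpha\ll\rho$ and
$\alpha\rho=\sigma\rho$. Then
\[
 \ip{x}{(\sigma-\alpha)x}=\min_{z\in x+\supp\rho}\ip{z}{\sigma z}
 \qquad (x\in\cH).
\]
In particular, $\sigma-\alpha$ is positive and is determined by $\rho$ and
$\sigma$.
\end{lemma}

\begin{proof}
The Hermitian operator $\sigma-\alpha$ vanishes on $\supp\rho$. Hence, for every
$z\in x+\supp\rho$,
\[
 \ip{z}{\sigma z}=\ip{x}{(\sigma-\alpha)x}+\ip{z}{\alpha z}.
\]
The last term is nonnegative. It is zero for some such $z$, because
$\ker\alpha+\supp\rho=\cH$ by \eqref{eq:ac}.
\end{proof}

\section{Lebesgue decomposition}\label{sec:Leb}

We denote by $F^+$ the operator that inverts a positive operator $F$ on its
support and vanishes on its kernel.

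\begin{theorem}[quantum Lebesgue decomposition]\label{thm:Leb}
Let $\rho$ and $\sigma$ be positive operators.
\begin{itemize}
\item[{\rm (a)}] There is exactly one decomposition
$\sigma=\sigma^\ac+\sigma^\perp$ into positive operators with
$\sigma^\ac\ll\rho$ and $\sigma^\perp\perp\rho$.
\item[{\rm (b)}] An operator $R\ge0$ satisfies $\sigma^\ac=R\rho R$ if and only
if $(R\rho)^2=\sigma\rho$.
\item[{\rm (c)}] Let $F:=(\sqrt\rho\,\sigma\sqrt\rho)^{1/2}$, and let $Q$ be the
orthogonal projection onto $\ker\rho$. Then
\begin{equation}\label{eq:R}
 R:=\sigma\sqrt\rho\,(F^+)^3\sqrt\rho\,\sigma+Q
\end{equation}
is such an operator, and it is strictly positive if $\rho\ll\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Any decomposition as in (a) satisfies $\sigma^\ac\rho=\sigma\rho$. This gives
the ``only if'' part of (b) and, by Lemma \ref{lem:short}, uniqueness.
Conversely, let $R\ge0$ solve \eqref{eq:quad}. By Lemma \ref{lem:RrR}, we may
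apply Lemma \ref{lem:short} to $\alpha=R\rho R$. Thus $\sigma-\alpha\ge0$ and
$(\sigma-\alpha)\rho=0$, so $\sigma=\alpha+(\sigma-\alpha)$ is a decomposition
as in (a).

It remains to check \eqref{eq:R}. Clearly $R\ge0$ and
$R\sqrt\rho=\sigma\sqrt\rho\,F^+$, whence
\[
 (R\rho)^2=\sigma\sqrt\rho\,(F^+F^2F^+)\sqrt\rho=\sigma\rho .
\]
For the last equality, note that $F^+F^2F^+$ is the projection onto
$(\ker F)^\perp$, and that $\sigma\sqrt\rho$ vanishes on $\ker F$ because
$\|Fx\|=\|\sqrt\sigma\sqrt\rho\,x\|$. Finally, if $Rx=0$, then $Qx=0$, since
$R\ge Q$. Hence $x\in\supp\rho$, and \eqref{eq:quad} gives
$\sigma x=R\rho Rx=0$. When $\rho\ll\sigma$, this forces $x=0$.
\end{proof}

The operator \eqref{eq:R} is one of those in \cite[Remark 6]{FY17}, rewritten so
that $\sqrt\sigma$ does not occur.

For $\sigma\gg\rho$, a \emph{version of the quantum log-likelihood ratio}
$\cL(\sigma|\rho)$ is a Hermitian operator $\cL$ with
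$\sigma^\ac=e^{\cL/2}\rho\,e^{\cL/2}$. As in \cite{FY17}, the version
$\cL(\rho|\rho)$ is taken to be $0$. By Theorem \ref{thm:Leb}, versions exist
and are precisely the Hermitian solutions of
\begin{equation}\label{eq:llr}
 \left(e^{\cL/2}\rho\right)^2=\sigma\rho .
\end{equation}
For any operator $Z$ on $\cH$, put
\[
 Z^{[n]}:=\sum_{k=1}^n I^{\otimes(k-1)}\otimes Z\otimes I^{\otimes(n-k)},
 \qquad\text{so that}\qquad e^{Z^{[n]}}=(e^Z)^{\otimes n}.
\]

\begin{corollary}\label{cor:tensor}
If $\sigma\gg\rho$ and $\cL$ is a version of $\cL(\sigma|\rho)$, then
$\sigma^{\otimes n}\gg\rho^{\otimes n}$ and $\cL^{[n]}$ is a version of
$\cL(\sigma^{\otimes n}|\rho^{\otimes n})$.
\end{corollary}

\begin{proof}
Take the $n$th tensor power of the compression of $\sigma$ to $\supp\rho$, and
of equation \eqref{eq:llr}.
\end{proof}

\section{Quantum local asymptotic normality}\label{sec:qLAN}

Convergence in law to a quantum Gaussian state $N(\mu,K)$ is expressed by the
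function $\Psi_{\mu,K}$ of \eqref{eq:Psi}, and is required for all
\emph{complex} test vectors unless we say otherwise. The set
$\Theta\subset\R^d$ is open, and for a given $h\in\R^d$ we take $n$ so large
that $\theta_0+h/\sqrt n\in\Theta$. The following combines Definitions 7 and 8
of \cite{FY17}.

\begin{define}[q-LAN and joint q-LAN]\label{def:qLAN}
For each $n$, let $\cS^{(n)}=\{\rho^{(n)}_\theta\mid\theta\in\Theta\}$ be a
family of states on a space $\cH^{(n)}$, and let $X^{(n)}$ be a list of $r\ge0$
observables on $\cH^{(n)}$. Consider three conditions at $\theta_0\in\Theta$.
\begin{itemize}
\item[(i)] $\rho^{(n)}_\theta\gg\rho^{(n)}_{\theta_0}$ for every $\theta$ and $n$.
\item[(ii)] For some lists $\Delta^{(n)}$ of $d$ observables,
\[
 (X^{(n)},\Delta^{(n)})\convd{\rho^{(n)}_{\theta_0}}N(0,K),
 \qquad K=\begin{pmatrix}\Sigma&\tau\\ \tau^*&J\end{pmatrix}\ge0 .
\]
\item[(iii)] For every $h\in\R^d$ there are versions $\cL_h^{(n)}$ of
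$\cL(\rho^{(n)}_{\theta_0+h/\sqrt n}|\rho^{(n)}_{\theta_0})$ for which the
remainder
$E^{(n)}_h:=\cL^{(n)}_h-h^i\Delta^{(n)}_i+\frac12J_{ij}h^ih^jI$
is infinitesimal, that is,
\[
 (X^{(n)},\Delta^{(n)},E^{(n)}_h)\convd{\rho^{(n)}_{\theta_0}}N(0,K\oplus0).
\]
\end{itemize}
If these hold with $\RE J>0$, the pair $(\cS^{(n)},X^{(n)})$ is \emph{jointly
q-LAN} at $\theta_0$. In the case $r=0$, the model $\cS^{(n)}$ is \emph{q-LAN}
at $\theta_0$.
\end{define}

We first include the general third lemma \cite[Theorem 9]{FY17}, for
completeness. The i.i.d.\ results below do not depend on it.

\begin{theorem}[quantum Le Cam third lemma]\label{thm:LeCam}
Under {\rm (i)--(iii)}, for every $h\in\R^d$,
\[
 X^{(n)}\convd{\rho^{(n)}_{\theta_0+h/\sqrt n}}N((\RE\tau)h,\Sigma)
\]
holds for real test vectors.
\end{theorem}

\begin{proof}
Put $\sigma_n:=\rho^{(n)}_{\theta_0+h/\sqrt n}$, $q:=J_{ij}h^ih^j$, and
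$W_n:=\prod_{t=1}^s e^{\sqrt{-1}\xi_t^iX_i^{(n)}}$ with $\xi_t\in\R^r$. The
operator $e^{\cL^{(n)}_h/2}$ is $e^{-q/4}$ times the exponential that belongs,
in (iii), to the test vector $\zeta:=-\frac{\sqrt{-1}}2(0,h,1)$. Padding the
$\xi_t$ with zeros, we therefore have
\[
 \Tr\sigma_n^\ac W_n
 =\Tr\rho^{(n)}_{\theta_0}e^{\cL^{(n)}_h/2}W_ne^{\cL^{(n)}_h/2}
 \longrightarrow
 \exp\left(-\frac q2+\Psi_{0,K\oplus0}(\zeta,\xi_1,\dots,\xi_s,\zeta)\right).
\]
In $\Psi_{0,K\oplus 0}$, the terms involving $\zeta$ alone add up to
$q/8+q/8+q/4=q/2$, and those pairing $\zeta$ with $\xi_t$ add up to
$\frac{\sqrt{-1}}2\xi_t^i(\tau_{ij}+\overline{\tau_{ij}})h^j$. So the limit is
$\exp\Psi_{(\RE\tau)h,\Sigma}(\xi_1,\dots,\xi_s)$. The choice $\xi_t=0$ shows
that $\Tr\sigma_n^\ac\to1$. As $W_n$ is unitary,
$|\Tr\sigma_n^\perp W_n|\le\Tr\sigma_n^\perp\to0$.
\end{proof}

\begin{remark}\label{rem:real}
The proof in \cite{FY17} also treats only real test vectors, and the restriction
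is necessary. Take a jointly q-LAN pair with $r\ge1$, put
$\varepsilon_n:=1/(n+1)$, and replace $\cH^{(n)}$ by $\cH^{(n)}\oplus\C$. Use the
states $\rho^{(n)}_{\theta_0}\oplus0$ and
$(1-\varepsilon_n)\rho^{(n)}_\theta\oplus\varepsilon_n$ for $\theta\ne\theta_0$,
and the observables $X^{(n)}_i\oplus n$ and $\Delta^{(n)}_i\oplus0$. For
$h\neq0$, the operator $(\cL^{(n)}_h+\log(1-\varepsilon_n)I)\oplus0$ solves
\eqref{eq:llr}, so (i)--(iii) persist. Yet the expectation of
$\exp(X_1^{(n)}\oplus n)$ at $\theta_0+h/\sqrt n$ is at least
$\varepsilon_ne^n$, which diverges.
\end{remark}

We turn to i.i.d.\ models. Let $\rho_n\to\rho$ be states on a fixed space $\cH$,
and let $Z_{1,n},\dots,Z_{s,n}$ be operators on $\cH$ with
$\sqrt n\,Z_{t,n}\to Z_t$. Multiplying out
$e^{Z_{t,n}}=I+Z_{t,n}+\frac12Z_{t,n}^2+O(n^{-3/2})$ gives
\begin{equation}\label{eq:Taylor}
 n\left(\Tr\rho_n\prod_{t=1}^se^{Z_{t,n}}-1\right)
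 =\sum_{t}\left(n\Tr\rho_nZ_{t,n}+\frac12\Tr\rho Z_t^2\right)
 +\sum_{t<u}\Tr\rho Z_tZ_u+o(1).
\end{equation}
This is the only second order expansion we need.

\begin{lemma}\label{lem:clt}
Let $\rho_n\to\rho$ be states and $Y_{1,n},\dots,Y_{p,n}$ observables on $\cH$
such that $\sqrt n\,Y_{i,n}\to Y_i$ and $n\Tr\rho_nY_{i,n}\to\mu_i$. Then
\[
 \left(Y_{1,n}^{[n]},\dots,Y_{p,n}^{[n]}\right)\convd{\rho_n^{\otimes n}}N(\mu,K),
 \qquad K_{ij}:=\Tr\rho Y_jY_i .
\]
\end{lemma}

\begin{proof}
Given $\xi_1,\dots,\xi_s\in\C^p$, take $Z_{t,n}=\sqrt{-1}\,\xi_t^iY_{i,n}$. The
right-hand side of \eqref{eq:Taylor} tends to
$\Psi:=\Psi_{\mu,K}(\xi_1,\dots,\xi_s)$, and therefore
\[
 \Tr\rho_n^{\otimes n}\prod_{t}e^{Z_{t,n}^{[n]}}
 =\left(\Tr\rho_n\prod_{t}e^{Z_{t,n}}\right)^n
 =\left(1+\frac{\Psi+o(1)}n\right)^n\longrightarrow e^\Psi. \qedhere
\]
\end{proof}

We can now prove the main theorem. The case $r=0$ is \cite[Theorem 10]{FY17},
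and the general case is the first assertion of \cite[Corollary 11]{FY17}.

\begin{theorem}[q-LAN for i.i.d.\ models]\label{thm:iid}
Let $\{\rho_\theta\mid\theta\in\Theta\}$ be states on $\cH$ with
$\rho_\theta\gg\rho:=\rho_{\theta_0}$ for all $\theta$. Suppose that a version
$\cL_h$ of $\cL(\rho_{\theta_0+h}|\rho)$ is differentiable at $h=0$ and that
\begin{equation}\label{eq:oh2}
 \Tr\rho\,e^{\cL_h}=1-o(\|h\|^2).
\end{equation}
Then the model has symmetric logarithmic derivatives (SLDs) at $\theta_0$. Let
$L_1,\dots,L_d$ be any versions of them, and let $B_1,\dots,B_r$ $(r\ge0)$ be
observables with $\Tr\rho B_i=0$. Then conditions {\rm (i)--(iii)} hold for
$\rho_\theta^{(n)}=\rho_\theta^{\otimes n}$, with
\begin{gather*}
 X_i^{(n)}:=\frac{B_i^{[n]}}{\sqrt n},\qquad
 \Delta_i^{(n)}:=\frac{L_i^{[n]}}{\sqrt n},\\
 \Sigma_{ij}:=\Tr\rho B_jB_i,\qquad
 \tau_{ij}:=\Tr\rho L_jB_i,\qquad
 J_{ij}:=\Tr\rho L_jL_i .
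\end{gather*}
\end{theorem}

\begin{proof}
Corollary \ref{cor:tensor} gives (i) and the version
$\cL_h^{(n)}=(\cL_{h/\sqrt n})^{[n]}$.

Write $\cL_h=h^iA_i+o(\|h\|)$. The singular part of $\rho_{\theta_0+h}$ is
positive and has trace $o(\|h\|^2)$ by \eqref{eq:oh2}, so
\begin{equation}\label{eq:SLD}
 \rho_{\theta_0+h}=e^{\cL_h/2}\rho\,e^{\cL_h/2}+o(\|h\|^2)
 =\rho+\frac12h^i(A_i\rho+\rho A_i)+o(\|h\|).
\end{equation}
Thus $A_i$ is an SLD. Any version $L_i$ satisfies
$\Tr\rho L_i=\Tr\partial_i\rho_{\theta_0}=0$. It also satisfies
$L_i\rho=A_i\rho$, since $D=A_i-L_i$ has
$2\Tr D\rho D=\Tr D(D\rho+\rho D)=0$.

Fix $h$ and put $q:=J_{ij}h^ih^j=\Tr\rho(h^iA_i)^2$. Apply \eqref{eq:Taylor}
with $\rho_n=\rho$ to the single operator $Z_{1,n}=\cL_{h/\sqrt n}$. The
left-hand side tends to zero by \eqref{eq:oh2}, so
$n\Tr\rho\,\cL_{h/\sqrt n}\to-q/2$. The remainder is therefore
$E_h^{(n)}=E_n^{[n]}$, where
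\[
 E_n:=\cL_{h/\sqrt n}-\frac{h^iL_i}{\sqrt n}+\frac q{2n}I
 \quad\text{satisfies}\quad
 n\Tr\rho E_n\to0,\quad \sqrt n\,E_n\to h^i(A_i-L_i).
\]
The last limit annihilates $\rho$ on both sides, so it contributes only zeros to
a covariance matrix. Lemma \ref{lem:clt}, applied to the list
$(B/\sqrt n,\,L/\sqrt n,\,E_n)$, now gives (iii). Dropping the last observable
gives (ii).
\end{proof}

The model is thus (jointly) q-LAN whenever $\RE J>0$. This nondegeneracy is
tacit in \cite[Theorem 10]{FY17}. It fails for a constant model, and it plays no
part in the proof.

The second assertion of \cite[Corollary 11]{FY17} follows from the same lemma.
By avoiding Theorem \ref{thm:LeCam}, we obtain it for complex test vectors as
well.

\begin{corollary}[quantum Le Cam third lemma for i.i.d.\ models]\label{cor:iid}
In the setting of Theorem \ref{thm:iid}, for every $h\in\R^d$,
\[
 X^{(n)}\convd{\rho_{\theta_0+h/\sqrt n}^{\otimes n}}N((\RE\tau)h,\Sigma).
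\]
\end{corollary}

\begin{proof}
Use Lemma \ref{lem:clt} with $\rho_n=\rho_{\theta_0+h/\sqrt n}$ and
$Y_{i,n}=B_i/\sqrt n$. By \eqref{eq:SLD},
\[
 n\Tr\rho_nY_{i,n}\longrightarrow\frac12h^j\Tr(L_j\rho+\rho L_j)B_i
 =(\RE\tau_{ij})h^j. \qedhere
\]
\end{proof}

As a by-product of \eqref{eq:R}, the differentiability of $\cL_h$ never has to
be checked separately.

\begin{lemma}\label{lem:smooth}
If $\rho_\theta$ is differentiable at $\theta_0$, then
$\rho_\theta\gg\rho:=\rho_{\theta_0}$ for $\theta$ near $\theta_0$, and some
version of $\cL(\rho_{\theta_0+h}|\rho)$ is differentiable at $h=0$.
\end{lemma}

\begin{proof}
The Hermitian operators $\sigma$ whose compression to $\supp\rho$ is strictly
positive form an open set containing $\rho$. On this set, $F$ is strictly
positive on $\supp\rho$ and zero on $\ker\rho$. Hence $F^+$ and the operator
\eqref{eq:R} are smooth functions of $\sigma$. At $\sigma=\rho$ we have $F=\rho$
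and $R=I$. So $2\log R$ is smooth near $\rho$ and vanishes at $\rho$, and we
substitute $\sigma=\rho_{\theta_0+h}$.
\end{proof}

Together with \eqref{eq:SLD}, this shows that, up to shrinking $\Theta$, the
hypotheses of Theorem \ref{thm:iid} say exactly that $\rho_\theta$ is
differentiable at $\theta_0$ and $\Tr\rho_{\theta_0+h}^\perp=o(\|h\|^2)$.

\section{Example}\label{sec:ex}

Let $\rho$ be a pure state on $\C^2$, and let $\sigma$ be a state with
$p:=\Tr\rho\sigma>0$. Since $\rho\sigma\rho=p\rho$, the positive operator
$R=p^{-3/2}\sigma\rho\sigma$ solves \eqref{eq:quad}. Thus
$\sigma^\ac=\sigma\rho\sigma/p$, and the identity
$\sigma^2=\sigma-(\det\sigma)I$ gives
\[
 \Tr\sigma^\perp=\frac{\det\sigma}{p}.
\]
By Lemma \ref{lem:smooth}, Theorem \ref{thm:iid} applies near $\theta_0$ to
every qubit model that is pure and differentiable at $\theta_0$ and satisfies
$\det\rho_{\theta_0+h}=o(\|h\|^2)$.

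The model of \cite[Section 5]{FY17} is of this kind. It has the form
\[
 \rho_\theta=e^{-f(\theta)}\overline\rho_\theta+(1-e^{-f(\theta)})(I-\rho),
\]
where $\overline\rho_\theta$ is a smooth family of pure states with
$\overline\rho_0=\rho$, and $0\le f(\theta)=o(\|\theta\|^2)$. Here
$\det\rho_\theta=e^{-f(\theta)}(1-e^{-f(\theta)})\Tr\rho\overline\rho_\theta
\le f(\theta)$, and no likelihood ratio needs to be computed.

\section{Concluding remarks}\label{sec:concl}

The equation $(R\rho)^2=\sigma\rho$ takes the same form whatever the ranks of
$\rho$ and $\sigma$, and it is preserved by tensor products. This is why models
of varying rank need no separate treatment. Once the equation is known to
characterize the likelihood ratio, the theorem of Fujiwara and Yamagata reduces
to the expansion \eqref{eq:Taylor}.

That expansion relies on independence and on a fixed finite dimensional one-copy
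space. We make no claim to simplify the theory of contiguity in \cite{FY20} or
the asymptotic representation theorem in \cite{FY23}, both of which concern
general sequences of models.

\appendix
\section*{Appendix: Terms and notations}

The conventions are those of \cite{YFG, FY17}. For $\mu\in\R^p$, a positive
semidefinite $p\times p$ matrix $K$, and \emph{test vectors}
$\xi_1,\dots,\xi_s\in\C^p$, put
\begin{equation}\label{eq:Psi}
 \Psi_{\mu,K}(\xi_1,\dots,\xi_s)
 :=\sum_{t=1}^s\left(\sqrt{-1}\,\xi_t^i\mu_i-\frac12\xi_t^i\xi_t^jK_{ji}\right)
 -\sum_{t<u}\xi_t^i\xi_u^jK_{ji}.
\end{equation}
Its exponential is the \emph{quasi-characteristic function} of the quantum
Gaussian state $N(\mu,K)$, which enters this paper in no other way. For lists
$Y^{(n)}$ of $p$ observables and states $\rho^{(n)}$, the notation
$Y^{(n)}\convd{\rho^{(n)}}N(\mu,K)$ means that
\[
 \Tr\rho^{(n)}\prod_{t=1}^se^{\sqrt{-1}\xi_t^iY_i^{(n)}}
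 \longrightarrow\exp\Psi_{\mu,K}(\xi_1,\dots,\xi_s)
\]
for every finite sequence of test vectors. Products are ordered from left to
right.

Suppose that $Y^{(n)}\convd{\rho^{(n)}}N(0,K)$. Observables $E^{(n)}$ are
\emph{infinitesimal} relative to this convergence if the above limits are
unchanged when each $\xi_t^iY_i^{(n)}$ is replaced by
$\xi_t^iY_i^{(n)}+\eta_tE^{(n)}$, for arbitrary $\eta_t\in\C$. By
\eqref{eq:Psi}, this is the same as
$(Y^{(n)},E^{(n)})\convd{\rho^{(n)}}N(0,K\oplus0)$.

A version of the $i$th \emph{symmetric logarithmic derivative} at $\theta_0$ is
a Hermitian solution $L_i$ of
$\partial_i\rho_{\theta_0}=\frac12(L_i\rho_{\theta_0}+\rho_{\theta_0}L_i)$.

\end{document}
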